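\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\texttt{ClickClock}}

\title{A Product Formula for Bandits with Click Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A click usually requires several things to go right at once, so its probability is a product of unknown factors. The Bernoulli rank-$1$ bandit is the simplest such model. Its regret is sometimes the sum of the regrets of the row and column problems, and sometimes their product. We find the general law, for any number of factors drawn from arbitrary function classes. Let $r_k(s)$ be the minimax regret of factor $k$ alone until its $s$-th click. We show that the minimax regret of the product until its $N$-th click is $\max_{s\le N}s\big(\prod_k(1+\Theta(r_k(s)/s))-1\big)$, up to a factor of $\log N$ that cannot be removed from this formula. This also determines the usual fixed-horizon regret up to one more logarithm. The upper bound is a black-box reduction in which the learners of different factors never communicate, and it survives an adversary who rescales all click probabilities in every round. As applications, we obtain the minimax regret of rank-$1$ tensors of any fixed order, and we show that rank-$1$ bilinear bandits with click feedback have regret $\tilde O((d_1+d_2)\sqrt n)$ on arbitrary finite action sets, where the earlier general bounds scale as $d^{3/2}\sqrt n$.
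\end{abstract}

\section{Introduction}

In the position-based model of user behavior \cite{richardson}, a result is clicked when the item is attractive and its position is examined. The click probability is then a product of two unknown numbers. Longer products arise when a display has several design attributes, or when a purchase takes several consecutive steps. The learner sees only the conjunction, and a missing click does not say which factor failed.

Katariya \emph{et al.}\ \cite{kat1,kat2} formalized the case of $K$ rows and $L$ columns as the \emph{rank-$1$ bandit}. Their algorithm for Bernoulli rewards, \texttt{Rank1ElimKL}, has a regret bound of order $(K+L)\Delta^{-1}\log n$ times a factor between $1/\mu$ and $1/\mu^2$. Here $\Delta$ is the smallest gap and $\mu$ is the smaller of the average row and column rewards. They left the right dependence on $\mu$ open. Trinh \emph{et al.}\ \cite{trinh} later matched the asymptotic lower bound, which is a row term plus a column term. So in the long run the difficulties of the two factors add. In the `needle in a haystack' of \cite{kat2}, however, only one entry ever gives a click, and finding it costs order $KL$. There the difficulties multiply.

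These results concern factors that are plain lists of arms. In practice items have features, layouts vary smoothly, and there can be many factors. This raises a general question. \emph{If we know how hard each factor is on its own, how hard is their product?}

We answer this question for all function classes. The answer becomes simple when time is measured in clicks. Let $r_k(s)$ be the minimax regret of factor $k$ until its $s$-th click. For two factors, the minimax regret of the product until its $N$-th click is
\begin{equation}\label{eq:two}
r_1(N)+r_2(N)+\max_{s\le N}\frac{r_1(s)\,r_2(s)}{s}
\end{equation}
up to a factor of $O(\log N)$. Each of the first two terms would be paid even if the other factor were known. The last term is the cost of learning both at once. For $K$ unrelated arms $r(s)$ is of order $K+\sqrt{Ks}$, and the last term is of order $KL$.

Our contributions are as follows. First, we propose $\alg$, which combines arbitrary policies for the factors into a policy for the product. Second, we prove a direct sum and a direct product lower bound for every collection of classes. Together these give the $m$-factor version of \eqref{eq:two}, and we show that both ends of the remaining logarithmic gap are attained. Third, we evaluate the formula for rank-$1$ tensors and for bilinear rewards.

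We write $p(f)=\sum_xp(x)f(x)$ for the \emph{value} of a distribution $p$ under a function $f$. The letter $C$ denotes an absolute constant that may change between occurrences.

\section{Setting}

Let $X$ be a finite set of actions. A \emph{shape} is a function $f:X\to[0,1]$ with maximum $1$, and a \emph{class} $\cF$ is any nonempty set of shapes. An \emph{instance} is a pair $(c,f)$ of a \emph{scale} $c\in(0,1]$ and a shape $f\in\cF$. The learner knows $\cF$, but neither $c$ nor $f$. In round $t$ it pulls an action $x_t$ and receives a click with probability $cf(x_t)$.

Let $T_s$ be the round of the $s$-th click. The minimax regrets in $n$ rounds and in $s$ clicks are
\[
R_\cF(n)=\inf\sup_{c,f}\E\sum_{t=1}^{n}c\,(1-f(x_t)),\qquad
r_\cF(s)=\inf\sup_{c,f}\E\sum_{t=1}^{T_s}c\,(1-f(x_t)),
\]
where the infima are over randomized policies. Both are nondecreasing, and $R_\cF$ is subadditive. The expected number of clicks equals the expected sum of the click probabilities. Hence every policy satisfies
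\begin{equation}\label{eq:time}
c\,\E T_s=s+\E\sum_{t=1}^{T_s}c\,(1-f(x_t)).
\end{equation}
We also define $H_\cF=\min_p\sup_{f\in\cF}1/p(f)$, which is at most $|X|$. It plays the role of $1/\mu$. Sampling from the minimizer in every round gives $r_\cF(s)\le(H_\cF-1)s$.

The \emph{product} of classes $\cF_1,\dots,\cF_m$ on $X_1,\dots,X_m$ is the class $\cF_1\otimes\dots\otimes\cF_m$ of all shapes
\[
f(x_1,\dots,x_m)=f_1(x_1)\cdots f_m(x_m),\qquad f_k\in\cF_k.
\]
We use the subscript $k$ for quantities of $\cF_k$ and the subscript $\otimes$ for those of the product. The Bernoulli rank-$1$ bandit is the case $m=2$ with unrestricted classes. Its scale is the largest entry of the matrix.

\section{\alg\ Algorithm}\label{sec:alg}

$\alg$ runs one learner per factor, with independent randomness. The learners work in \emph{steps}, and a step lasts until the next click. At the start of a step each learner fixes a distribution over \emph{tickets}, which are actions with labels attached. In each round it draws a fresh ticket and submits its action. When a click occurs, it records its current ticket. It ignores all other rounds and never sees the actions of other learners.

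\begin{algorithm}[t]
\caption{$\alg$: the learner of one factor.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} base policies $\pi_1,\pi_2,\pi_4,\dots$; a distribution $q_0$; a number $H$ with $q_0(f)\ge1/H$
\FOR{$j=0,1,\dots$}
\STATE $s\gets2^j$, \ $M\gets\lceil4^jH\rceil$, \ $U\sim\mathrm{Uniform}\{0,\dots,s-1\}$
\STATE Start $\pi_s$, drawing all of its randomness in advance
\STATE Play $q_j$ for $U$ steps
\WHILE{fewer than $s$ duels have been played in this stage (interrupt after the $s$-th)}
\STATE $b\gets$ the next $M$ actions that $\pi_s$ would pull if it received no click
\STATE \emph{Test:} duel $b$ against $q_j$ until $4\cdot\text{wins}-\text{losses}=-20$
\STATE \emph{Simulate:} $t\gets\texttt{FirstClick}(b)$
\STATE Advance $\pi_s$ to a first click at position $t$ of $b$, or through all of $b$ if $t=\infty$
\ENDWHILE
\STATE Play $q_j$ for $s-U$ steps
\STATE $\bar b\gets$ the average, over the $s$ duels, of the block used in the duel
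\STATE $q_{j+1}\gets\frac14q_j+\frac34\bar b$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The pseudocode is in Algorithm~\ref{alg:main}. The base policy $\pi_s$ is meant for a single factor and a budget of $s$ clicks. It expects a constant scale, whereas the scale seen by one factor changes as the other learners move. We therefore simulate a stationary instance for it, using a \emph{reference} distribution $q=q_j$ as a clock.

A \emph{block} $b=(x_1,\dots,x_M)$ is a list of actions, which we identify with its empirical distribution. Let $D=768$. A \emph{duel} of $b$ against $q$ is one step with distribution $(b+Dq)/(1+D)$. Each ticket is labeled either as coming from $q$ or by its position in $b$. The block \emph{wins} if the clicked ticket came from $b$. By Lemma~\ref{lem:decouple} below, the odds of a win are
\[
\omega(b)=\frac{b(f)}{D\,q(f)},
\]
and a winning position $t$ has probability proportional to $f(x_t)$. The other factors affect neither quantity.

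To convert odds into probabilities we use a Bernoulli factory. Huber \cite[Theorem 1]{huber} proves the following. For $\lambda>1$ and $\eps\in(0,1)$, one can generate a bit with mean $\lambda p$ from flips of a coin with unknown mean $p\in[0,(1-\eps)/\lambda]$, using at most $9.5\lambda/\eps$ flips in expectation.

We define a \emph{draw} from $b$ as follows. Sample $G$ with $P(G=i)=2^{-i}$ for $i\ge1$. Generate $G$ bits with the factory for $\lambda=2$ and $\eps=1/3$, using wins in duels as the coin. If all the bits are $1$, duel until $b$ wins and return the winning position. Otherwise return $\infty$.

The routine $\texttt{FirstClick}(b)$ makes draws $t_1,t_2,\dots$ until one of them is $\infty$ or is not smaller than its predecessor. It returns $t_1$ if the number of draws before this last one is odd, and $\infty$ otherwise.

The simulation is exact when $\omega(b)\le1/2$. A block that violates this condition is much better than the reference. The test in line 8 then tends to keep it for the rest of the stage, so the reference improves in that case too. The random delay $U$ prevents the learners from taking their expensive steps at the same time. Stage $j$ requests at most $2^j\lceil4^jH\rceil$ actions from its base policy.

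\section{Analysis}

The hardness of a product is measured by the function
\[
\Phi_a(s)=s\left(\prod_{k=1}^m\Big(1+a\,\frac{r_k(s)}{s}\Big)-1\right).
\]
By \eqref{eq:time}, $1+r_k(s)/s$ is the slowdown in collecting $s$ clicks that comes from not knowing factor $k$. Our main result says that these slowdowns multiply.

\begin{theorem}\label{thm:main}
There are absolute constants $a,C>0$ such that, for all $m$, all classes $\cF_1,\dots,\cF_m$ and all $N\ge1$,
\begin{equation}\label{eq:main}
\max\Big\{\sum_{k=1}^mr_k(N),\ \max_{s\le N}\Phi_a(s)\Big\}\ \le\ r_\otimes(N)\ \le\ 2\sum_{j\ge0:\,2^j\le N}\Phi_C(2^j).
\end{equation}
Moreover, for all $n\ge2$,
\begin{equation}\label{eq:horizon}
R_\otimes(n)\le\min\{n,r_\otimes(n)\}\le C\,(R_\otimes(n)+1)\log n.
\end{equation}
\end{theorem}

For fixed $m$ the two sides of \eqref{eq:main} differ by $O(\log 2N)$, and $m=2$ gives \eqref{eq:two}. For general $m$, expand $\Phi_a$ as a sum over nonempty sets $S$ of factors. The coefficients of the term for $S$ on the two sides differ by $(C/a)^{|S|}$. In particular, the coefficient of the additive part $\sum_kr_k$ does not depend on $m$.

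The upper bound follows from a stronger statement. It holds instance by instance, and it allows the scale to change over time.

\begin{theorem}\label{thm:alg}
Fix shapes $f_1,\dots,f_m$ and nondecreasing functions $\rho_1,\dots,\rho_m$. Suppose that each base policy $\pi_s$ of learner $k$ has regret at most $\rho_k(s)$ until its $s$-th click on $(c,f_k)$, for every $c\in(0,1]$. Suppose also that its initial distribution satisfies $1/q_0(f_k)\le1+\rho_k(1)$. Let an adversary choose the scale $c_t\in[0,1]$ of round $t$, knowing everything that happened before that round. Then $\alg$ satisfies, for all $N$,
\[
\E\sum_{t=1}^{T_N}c_t(1-f(x_t))\le2\sum_{j\ge0:\,2^j\le N}2^j\left(\prod_{k=1}^m\Big(1+C\,\frac{\rho_k(2^j)}{2^j}\Big)-1\right).
\]
\end{theorem}

We first prove the lemma that produces the product. Define the \emph{loss} of a distribution $p$ under a shape $f$ as $\ell(p)=1/p(f)-1$. This is the expected regret of playing $p$ until a click. We say that a learner runs \emph{in isolation} if, whenever it plays $p$, it records ticket $z$ with probability $\tilde p(z)=p(z)f(z)/p(f)$.

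\begin{lemma}\label{lem:decouple}
Suppose that the learners play only distributions of positive value. Let $\eps_{k,s}$ be the expected loss of learner $k$ in step $s$ when it runs in isolation on $f_k$. When the learners run together, against any adversary as in Theorem~\ref{thm:alg}, their recorded tickets are distributed as in independent isolated runs for as long as clicks occur, and
\[
\E\sum_{t=1}^{T_N}c_t(1-f(x_t))\le\sum_{s=1}^N\Big(\prod_{k=1}^m(1+\eps_{k,s})-1\Big).
\]
\end{lemma}

\begin{proof}
Condition on the past of a round in which the learners play $p_1,\dots,p_m$. The click probability is $u_t=c_t\prod_kp_k(f_k)$. The probability of a click with tickets $z_1,\dots,z_m$ is
\[
c_t\prod_kp_k(z_k)f_k(z_k)=u_t\prod_k\tilde p_k(z_k).
\]
So the recorded tickets have law $\prod_k\tilde p_k$, whichever round ends the step. If clicks cease forever, continue the learners with fictitious tickets from this law. The resulting process consists of $m$ independent isolated runs.

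The conditional regret of the round is $c_t-u_t=u_t\big(\prod_k(1+\ell(p_k))-1\big)$. Step $s$ contains at most one click. Its expected regret is therefore at most $\E\prod_k(1+\ell(p_k))-1$, and this expectation factorizes by independence.
\end{proof}

\begin{proof}[Proof sketch of Theorems~\ref{thm:main} and~\ref{thm:alg}]
One stage contracts the loss of the reference: $\E\,\ell(q_{j+1})\le\frac14\E\,\ell(q_j)+C\rho(2^j)/2^j$. With the random delay, every step of stage $j$ then has expected loss $O(\rho(2^j)/2^j)$. Lemma~\ref{lem:decouple} gives the upper bound.

For the lower bound, think of a click as the conjunction of one coin per factor. Factor $k$ is effectively pulled only when all the other coins succeed. The regret of these pulls is the chance that factor $k$ alone fails. These events are disjoint over $k$, so the regrets add. The multiplicative part comes from a deadlock. While one factor is poor, the other receives few effective pulls and remains poor, and conversely. Appendices~\ref{app:main} and~\ref{app:lemmas} contain the complete proofs.
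\end{proof}

Neither side of \eqref{eq:main} can be improved to the other. The lower side is tight up to a constant, for instance, when $m=1$. The next result shows that the upper side can be tight while exceeding the lower side by a logarithm.

\begin{proposition}\label{prop:log}
For every large $N$ of the form $4^J$ there is a class $\cF$ such that the product $\cF\otimes\cF$ has $\max_{s\le N}\Phi_C(s)=O(N)$ and $r_\otimes(N)=\Omega(N\log N)$.
\end{proposition}

\section{Examples}\label{sec:examples}

We now evaluate the formula. All statements concern the usual $n$-round regret, and they are proved in Appendix~\ref{app:examples}.

\subsection{Polynomial Rates and Rank-$1$ Tensors}

\begin{corollary}\label{cor:poly}
Let $m\ge2$, $\alpha\in(0,1)$ and $Q\ge1$. Suppose that $R_k(n)\le Q^{1-\alpha}n^\alpha$ and $H_k\le H$ for all $k$ and $n$. Then
\[
R_\otimes(n)\le C_\alpha\,m\,Q^{1-\alpha}n^\alpha+C_\alpha^m\,QH^{m-1},
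\]
where $C_\alpha$ depends only on $\alpha$.
\end{corollary}

So polynomial rates add, apart from a cost that does not grow with $n$. For example, a product of $m$ functions on finite subsets of $[0,1]$ with $1$-Lipschitz logarithms has regret $O(mn^{2/3}+C^m)$. Both terms of the corollary are needed.

\begin{corollary}\label{cor:tensor}
Let $m\ge2$ and $1/K\le\mu\le1/2$. Let each $\cF_k$ consist of all shapes on $K$ actions whose average is at least $\mu$. Then
\[
C^{-1}\min\big\{n,\ m\sqrt{Kn}+C^{-m}K\mu^{1-m}\big\}\le R_\otimes(n)\le\min\big\{n,\ Cm\sqrt{Kn}+C^mK\mu^{1-m}\big\}.
\]
\end{corollary}

Here $\mu$ is measured relative to the best action of a factor, so for $m=2$ the upper bound covers every $K\times K$ instance of \cite{kat2} with parameter $\mu$. In that case the dependence on $\mu$ is an additive $K/\mu$.

\subsection{Bilinear Rewards}

Suppose that items and positions have feature vectors, and that the click probability is $\langle\theta_1,x_1\rangle\langle\theta_2,x_2\rangle$.

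\begin{corollary}\label{cor:bilinear}
For $k=1,2$, let $X_k\subset\mathbb R^{d_k}$ be any finite set, and let $\cF_k$ be a class of shapes that are restrictions of linear functions. Then
\[
R_\otimes(n)\le C\,(d_1+d_2)\sqrt n\,\log^{3/2}(2n)\qquad\text{for all }n.
\]
\end{corollary}

The bound does not depend on the number of actions, their geometry, or the size of the click probabilities. It is optimal up to logarithms. Indeed $R_\otimes\ge R_k$, since a learner for one factor can simulate the other by discarding clicks, and one linear factor can already force regret $\Omega(\min\{n,d_k\sqrt n\})$ \cite{dani,ls}.

\section{Related Work}

Rank-$1$ bandits are due to Katariya \emph{et al.}\ \cite{kat1,kat2}. Their algorithms rely on the observation that a random column scales all row means by the same amount, and Lemma~\ref{lem:decouple} builds on it. Trinh \emph{et al.}\ \cite{trinh} obtain the exact asymptotic constant for unstructured rows and columns, which our bounds do not recover. Zimmert and Seldin \cite{zs} also run one module per factor and compare actions within a factor. They allow more general ways of combining factors. Their factors are lists of arms, and their gaps are measured against the worst choice in the other factors.

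For bilinear bandits on arbitrary action sets of dimension $d$, the bounds that do not depend on the geometry scale as $d^{3/2}\sqrt n$ \cite{jang21,lu}; see also \cite{jun} and the comparison in \cite{jang24}. The rate $d\sqrt n$ is known at rank $1$ for Euclidean balls \cite{huang,lh}. These papers allow signed rewards and subgaussian noise. Corollary~\ref{cor:bilinear} requires clicks.

Lykouris \emph{et al.}\ \cite{lyk} introduced adversarial scaling and showed that two particular multi-armed bandit algorithms tolerate it. Theorem~\ref{thm:alg} with $m=1$ gives this robustness to any algorithm for any class with click feedback.

Several of our tools are borrowed. Bernoulli factories and the geometric series in a draw come from \cite{keane,nacu,huber}, and the decreasing run in \texttt{FirstClick} adapts a trick of von Neumann \cite{vn}. Sampling until the first success is the Bernoulli race of Dughmi \emph{et al.}\ \cite{dughmi}. A reference option serves as a clock in multinomial logit bandits \cite{mnl}, and our test resembles the winner-stays rule \cite{cf}. We also use restart schedules in the spirit of \cite{luby}, and volumetric spanners \cite{hk,bmv}. Our lower bounds are analogous to direct product theorems in query complexity \cite{drucker}. The difference is that here a single bit is shared by all the subproblems.

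\section{Conclusions}

We showed that the regret of a product of click bandits is determined by the regret curves of its factors, up to logarithms and the constants described after Theorem~\ref{thm:main}. Learners that share nothing but the click attain it.

Our constants are large and unoptimized, and we make no claim about empirical performance. The proofs use the fact that the scale is unknown, and they do not cover additive Gaussian noise. We also leave open the exact base of the exponential dependence on $m$.

\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:alg}}\label{app:main}

\paragraph{Theorem~\ref{thm:alg}.}
Consider one learner in isolation and drop the index $k$. Since $q_{j+1}(f)\ge q_j(f)/4$, we have $q_j(f)\ge4^{-j}/H$. So all played distributions have positive value, and Lemma~\ref{lem:stage} applies in every stage. Let $e_j=\E\,\ell(q_j)$ and $B=32\kappa D$, with $\kappa$ as in that lemma. Then $e_0\le\rho(1)$ and
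\[
e_{j+1}\le e_j/4+B\rho(2^j)/2^j.
\]
Since $\rho$ is nondecreasing, induction gives $e_j\le4B\rho(2^j)/2^j$.

The delay $U$ is independent of $q_j$ and of the sequence of duels. For each $i$, a fixed step of stage $j$ is the $i$-th duel with probability at most $2^{-j}$. By Lemma~\ref{lem:stage}, the expected loss of this step is at most
\[
e_j+2^{-j}\big(2\cdot2^je_j+2\kappa\rho(2^j)\big)\le C\rho(2^j)/2^j.
\]
Stage $j$ consists of the same $2^{j+1}$ steps for all learners. The first $N$ steps belong to stages with $2^j\le N$. Lemma~\ref{lem:decouple} completes the proof.

\paragraph{Upper bound in \eqref{eq:main}.}
Let $q_0$ of learner $k$ attain $H_k$. By Lemma~\ref{lem:first}, $1/q_0(f_k)\le1+r_k(1)$. Apply Theorem~\ref{thm:alg} with $\rho_k=r_k+\eta$ and let $\eta\downarrow0$.

\paragraph{Lower bound in \eqref{eq:main}.}
The first term is Lemma~\ref{lem:sum}. Since $r_\otimes$ is nondecreasing, it remains to show $r_\otimes(s)\ge\Phi_a(s)$ for a fixed $s$. Write $\eps_k=r_k(s)/s$. For a set $S$ of factors, let
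\[
\eps(S)=\sum_{k\in S}\eps_k,\qquad P(S)=\prod_{k\in S}(1+a\eps_k),\qquad A(S)=1+r_S(s)/s,
\]
where $r_S$ is the regret of their product. By Lemma~\ref{lem:sum}, $A(S)\ge1+\eps(S)$ and $A$ is monotone in $S$. By Lemma~\ref{lem:product}, $A(S\cup S')\ge\gamma A(S)A(S')$ for disjoint sets, where $\gamma\le1/2$. Put $B=\gamma^{-2}$ and $a=\gamma^2/5$. We need $A\ge P$ for the set of all factors.

If $\sum_k\eps_k<B$, this follows from $P\le\exp(a\sum_k\eps_k)\le1+\sum_k\eps_k$. Otherwise partition the factors greedily into $g\ge1$ groups $S_1,\dots,S_g$ and a remainder $S_0$ with $\eps(S_0)<B$. Each group is either a single factor with $\eps_k\ge B$, or has $B\le\eps(S_i)<2B$. In the first case $\gamma A(S_i)\ge\gamma\eps_k\ge1+a\eps_k$. In the second case $\gamma A(S_i)\ge\gamma B\ge2\ge e^{2aB}\ge P(S_i)$. Also $P(S_0)\le2\le1/\gamma$. Therefore
\[
A(\{1,\dots,m\})\ge\gamma^{-1}\prod_{i=1}^g\gamma A(S_i)\ge\prod_{i=0}^gP(S_i).
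\]

\paragraph{Inequalities \eqref{eq:horizon}.}
The first holds because $T_n\ge n$. For the second, take any class and set $n_0=\lceil C_2(R(n)+1)\rceil$, with $C_2$ from Lemma~\ref{lem:convert}. If $n_0>n$, then $n\le C(R(n)+1)$. Otherwise $R(n_0)\le R(n)\le n_0/C_2$, and Lemma~\ref{lem:convert} applies. In both cases we get \eqref{eq:horizon}, and also
\begin{equation}\label{eq:cold}
\min\{n,r(s)\}\le C\,(R(n)+s)\qquad\text{for all }n,s\ge1.
\end{equation}

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:first}
Every class satisfies $r_\cF(1)=H_\cF-1$.
\end{lemma}

\begin{proof}
Only the lower bound is needed. Let $h>1/H_\cF$. By compactness of the simplex and the minimax theorem, some finitely supported prior on $\cF$ has $\E f(x)\le h$ for all $x$. Given its randomness, a policy follows a fixed sequence $x_1,x_2,\dots$ until the first click. For $y\in[0,1]$ and $c<1$ we have $1-cy\ge(1-c)^y$. Jensen's inequality then gives
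\[
c\,\E T_1=c\sum_{t\ge0}\E\prod_{i\le t}(1-cf(x_i))\ge c\sum_{t\ge0}(1-c)^{th}=\frac{c}{1-(1-c)^h}.
\]
The right side tends to $1/h$ as $c\to0$. Now use \eqref{eq:time} and let $h\downarrow1/H_\cF$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $b=(x_1,\dots,x_M)$, $\omega=\omega(b)$ and $\theta=1/(DMq(f))$.
\begin{enumerate}
\item If $\omega\le1/9$, the test takes at most $40$ duels in expectation. If $\omega>1/2$, the probability that it ever ends is at most $1/64$.
\item If $\omega\le1/2$, then \texttt{FirstClick} takes at most $232$ duels in expectation. Its output has the law of the position of the first click when $x_1,\dots,x_M$ are pulled at scale $\theta$, with $\infty$ meaning no click.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=\omega/(1+\omega)$ be the probability of a win, and let $W=4\cdot\text{wins}-\text{losses}$. If $\omega\le1/9$, then $w\le1/10$ and $W$ has drift at most $-1/2$. Optional stopping gives the bound $40$. If $\omega>1/2$, then $w>1/3$ and $0.8^W$ is a supermartingale. So $W$ reaches $-20$ with probability at most $0.8^{20}<1/64$.

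Now let $\omega\le1/2$, so that $w\le1/3$. Each factory bit has mean $2w$ and costs at most $57$ duels in expectation. All $G$ bits equal $1$ with probability $\sum_{i\ge1}w^i=\omega$. Hence a draw returns position $t$ with probability $p_t=\theta f(x_t)$. Its expected cost is at most $2\cdot57+(1+\omega)\le116$. The expected number of draws is at most $1/(1-\omega)\le2$.

Let $L$ be the number of draws before the last one. The event $\{t_1=t,\ L\ge i+1\}$ says that $t=t_1>t_2>\dots>t_{i+1}$. Its probability is $p_t\,e_i(p_1,\dots,p_{t-1})$, where $e_i$ is the $i$-th elementary symmetric polynomial. Therefore
\[
P(t_1=t,\ L\text{ odd})=p_t\sum_{i\ge0}(-1)^ie_i(p_1,\dots,p_{t-1})=p_t\prod_{l<t}(1-p_l).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stage}
Let $\kappa=272$. Consider a stage in isolation with $s$ duels, reference $q$ and block length $M\ge1/q(f)$. Suppose that the base policy has regret at most $\rho$ until its $s$-th click on $(c,f)$, for every $c\in(0,1]$. Then the expected total loss of the duels is at most $2s\,\ell(q)+2\kappa\rho$, and the next reference $q'$ satisfies
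\[
\E\,\ell(q')\le\ell(q)/4+32\kappa D\rho/s.
\]
\end{lemma}

\begin{proof}
Let $v=q(f)$ and $\theta=1/(DMv)\le1$. For a block $b$, put
\[
g(b)=\frac{1-b(f)}{Dv}=\sum_{t=1}^M\theta\,(1-f(x_t)).
\]
This is the regret of pulling the whole block at scale $\theta$. A duel of $b$ has loss
\begin{equation}\label{eq:duel}
\frac{1-b(f)+D(1-v)}{b(f)+Dv}\le g(b)+\ell(q).
\end{equation}

Let $b_1,b_2,\dots$ be the blocks started in the stage. There are at most $s$ of them. Call $b_i$ \emph{regular} if $\omega(b_1),\dots,\omega(b_i)\le1/2$. Give each block two independent infinite streams of duels, one for the test and one for \texttt{FirstClick}. Then every regular block has an outcome, even if the stage ends before it is computed.

By Lemma~\ref{lem:block}, given everything before a regular block, its outcome has the correct law for the instance $(\theta,f)$. After the last regular block, continue the base policy with true feedback from $(\theta,f)$. This produces an exact run of the policy on that instance. Each regular block starts with fewer than $s$ simulated clicks. With conditional probability at least $1-\omega\ge1/2$ it contains no click, and then the policy pays all of $g(b_i)$. Hence
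\[
\E\sum_{b_i\text{ regular}}g(b_i)\le2\rho.
\]
Let $S$ be the sum of $g(b)$ over all duels whose block $b$ is regular and has $\omega(b)\le1/9$. Such a block uses at most $40+232=\kappa$ duels in conditional expectation, so $\E S\le2\kappa\rho$.

\medskip\noindent\textbf{Case $v\ge9/D$.}
Every block has $\omega\le1/9$, so $S=s(1-\bar b(f))/(Dv)$. By \eqref{eq:duel} the total loss is at most $s\,\ell(q)+S$. Moreover,
\[
\ell(q')\le\ell(q)/4+8(1-\bar b(f))/v=\ell(q)/4+8DS/s.
\]
If $\bar b(f)\ge1/2$, the inequality follows from convexity of $\ell$ and $\ell(\bar b)\le2(1-\bar b(f))$. Otherwise it follows from $\ell(q')\le4/v$. Taking expectations proves both claims.

\medskip\noindent\textbf{Case $v<9/D$.}
Now $\ell(q)\ge1/(2v)\ge g(b)$ for every block, so the total loss is at most $2s\,\ell(q)$. Call a block \emph{weak} if $\omega(b)\le1/18$. A weak block has $b(f)\le Dv/18<1/2$, and so $g(b)\ge1/(2Dv)$. Thus regular weak blocks use at most $2DvS$ duels. By Markov's inequality, they use more than $s/2$ duels with probability at most $8\kappa Dv\rho/s$. By Lemma~\ref{lem:block}, the probability that a block with $\omega>1/2$ appears and the first such block finishes its test is at most $1/64$.

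Outside these two events, at least half of the duels use a block that is not weak. Then $\bar b(f)\ge Dv/36$ and $q'(f)\ge Dv/48=16v$. We always have $q'(f)\ge v/4$. Therefore
\[
\E\,\ell(q')\le\frac1{16v}+\frac4v\Big(\frac1{64}+\frac{8\kappa Dv\rho}s\Big)=\frac1{8v}+\frac{32\kappa D\rho}s,
\]
and $1/(8v)\le\ell(q)/4$.
\end{proof}

\begin{lemma}[Direct sum]\label{lem:sum}
For all classes and all $s$, we have $r_\otimes(s)\ge\sum_kr_k(s)$.
\end{lemma}

\begin{proof}
Throughout, regret means regret until $T_s$. Fix $\rho_k<r_k(s)$.

\medskip\noindent\textbf{Hard priors.}
Identify a policy with the probabilities that it assigns to finite action sequences given click sequences. Policies then form a compact convex set in the product topology. The regret until $\min\{T_s,n\}$ on an instance is continuous and affine on this set. Suppose that, for every $n$ and every finite set of instances of $\cF_k$, some policy kept this regret at most $\rho_k$ on the set. Compactness and monotone convergence would then give $r_k(s)\le\rho_k$. So this fails for some $n$ and some finite set. By the minimax theorem, there is a finitely supported prior $P_k$ on instances under which every policy has Bayes regret at least $\rho_k$.

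\medskip\noindent\textbf{A common scale.}
Multiplying all scales in $P_k$ by $\theta\le1$ does not reduce the optimal Bayes regret. Indeed, a policy for the smaller scales can be run on the original ones by forwarding each pull with probability $\theta$ and otherwise reporting no click. This preserves its regret.

Let all scales in all $P_k$ be at least $e^{-b}$, and let $B>b$. Draw $-\log c$ uniformly from $[0,B]$, and draw each $f_k$ from the shape marginal of $P_k$, all independently. For comparison, let $(c',f')\sim P_k$, and let $-\log\theta$ be independent and uniform on $[0,B-b]$. The law of $(c,f_k)$ dominates $1-b/B$ times the law of $(\theta c',f')$. So every policy has Bayes regret at least $(1-b/B)\rho_k$ on $(c,f_k)$.

\medskip\noindent\textbf{Simulation.}
Take a policy for the product with finite worst-case regret, so that $T_s<\infty$ almost surely. It yields a policy for factor $k$ as follows. Sample the other shapes from their priors. In round $t$, forward the $k$-th coordinate $x_{k,t}$ with probability $\prod_{l\ne k}y_{l,t}$, where $y_{l,t}=f_l(x_{l,t})$, and otherwise report no click. This simulates the product exactly and has the same clicks. Hence
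\[
\E\sum_{t=1}^{T_s}c\,(1-y_{k,t})\prod_{l\ne k}y_{l,t}\ge(1-b/B)\rho_k.
\]
For independent coins with means $y_l$, exactly one failure is no more likely than at least one failure. That is, $\sum_k(1-y_k)\prod_{l\ne k}y_l\le1-\prod_ly_l$. Sum over $k$, and let $B\to\infty$ and $\rho_k\uparrow r_k(s)$.
\end{proof}

For the remaining lemmas, let $\nu$ be the log-uniform law on $[1/4,1/2]$. A \emph{probe} with budget $B$ is a randomized procedure that makes at most $B$ pulls and outputs a distribution $p$. It \emph{attains} $v\in(0,1]$ if $P(p(f)\ge v)\ge1/8$ for every $f\in\cF$ when $c\sim\nu$.

We also simulate pulls \emph{with gain $\lambda$}. If $\lambda\le1$, we make the pull with probability $\lambda$. If $\lambda>1$, we use Huber's factory with $\eps=1/2$. When $\lambda c\le1/2$, this is an exact pull at scale $\lambda c$, and it uses at most $19\lambda$ real pulls of the same action in expectation. A simulated click requires a real click, because the factory outputs $0$ on a coin with mean $0$.

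\begin{lemma}\label{lem:probe}
There is an absolute constant $C_0\ge1$ with the following property. If a probe with budget $B$ attains $v$, then for every $s$ some policy has $c\,\E T_s\le C_0(B+s/v)$ on all instances. In particular, $s+r_\cF(s)\le C_0(B+s/v)$.
\end{lemma}

\begin{proof}
A \emph{trial of level $i\ge0$} draws $\lambda$ log-uniformly from $[2^{i-2},2^i]$ and runs the probe with gain $\lambda$. It aborts if more than $304\cdot2^iB$ real pulls are needed. Otherwise it plays the output for $\lceil2^{i+2}s/v\rceil$ rounds. Its length is at most $2^iW$, where $W=304B+5s/v$.

Let $2^{-i-1}<c\le2^{-i}$, and consider a trial of level $i$. With probability $1/2$ we have $\lambda c\in[1/4,1/2]$, and conditionally on this $\lambda c\sim\nu$. In that case the trial aborts with probability at most $19/304=1/16$. So it obtains value at least $v$ with conditional probability at least $1/16$. It then collects $s$ clicks with probability at least $1/2$, by Markov's inequality. Overall, the trial collects $s$ clicks with probability at least $1/64$.

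In epoch $j=0,1,\dots$, the policy runs $128$ independent trials of each level $0,\dots,j$. The epoch lasts at most $2^{j+8}W$ rounds. If $j\ge i$, it fails to collect $s$ clicks with probability at most $(63/64)^{128}<1/4$. Thus
\[
\E T_s\le\sum_{j\le i}2^{j+8}W+\sum_{j>i}2^{j+8}4^{i-j}W\le768\cdot2^iW\le768W/c.\qedhere
\]
\end{proof}

\begin{lemma}[Direct product]\label{lem:product}
There is an absolute constant $\gamma\in(0,1/2]$ such that, for all classes $\cF,\cG$ and all $s$,
\[
1+\frac{r_{\cF\otimes\cG}(s)}s\ge\gamma\Big(1+\frac{r_\cF(s)}s\Big)\Big(1+\frac{r_\cG(s)}s\Big).
\]
\end{lemma}

\begin{proof}
Define
\[
\tau_\cF=s+r_\cF(s),\qquad B_\cF=\Big\lfloor\frac{\tau_\cF}{24C_0}\Big\rfloor,\qquad v_\cF=\frac{3C_0s}{\tau_\cF},
\]
and likewise for $\cG$. Let $C_1=2304C_0^2$ and $n=\lfloor\tau_\cF\tau_\cG/(C_1s)\rfloor$. We show that $s+r_{\cF\otimes\cG}(s)\ge(n+1)/8$, which gives the claim with $\gamma=1/(8C_1)$. We may assume $n\ge1$.

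\medskip\noindent\textbf{Hard priors.}
Since $C_0(B_\cF+s/v_\cF)<\tau_\cF$, no probe with budget $B_\cF$ attains $v_\cF$. This follows from Lemma~\ref{lem:probe} if $v_\cF\le1$, and is trivial otherwise. Restrict the outputs to averages of two empirical distributions of at most $n$ points each. There are finitely many such deterministic probes. By compactness and the minimax theorem, there is a finitely supported prior $P_\cF$ on shapes under which each of them reaches value $v_\cF$ with probability less than $1/8$. Define $P_\cG$ in the same way. Draw $c\sim\nu$, $f\sim P_\cF$ and $g\sim P_\cG$ independently.

\medskip\noindent\textbf{Two probes.}
Fix a policy for the product, with actions $(x_t,y_t)$. Generate its click as $Z_tU_tV_t$, a product of conditionally independent bits with means $c$, $f(x_t)$ and $g(y_t)$. Let $\sigma_\cF$ be the first round $t$ with $V_1+\dots+V_t=B_\cF+1$. Let $\sigma_\cG$ be the first round $t$ with $U_1+\dots+U_t=B_\cG+1$.

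A probe for $\cF$ can simulate this run. It samples $g$ and the bits $V_t$ itself, and pulls $x_t$ only when $V_t=1$. It stops in round $\min\{\sigma_\cF,n\}$, omitting the pull of round $\sigma_\cF$. It outputs the average of two empirical distributions: that of all proposed $x_t$, and that of the pulled $x_t$ (any action if there are none). The symmetric construction gives a probe for $\cG$. So with probability at least $3/4$, both outputs have values below their thresholds. On this event $E$,
\[
\sum_{t\le\min\{\sigma_\cF,n\}}f(x_t)\le2nv_\cF,\qquad
\sum_{t\le\min\{\sigma_\cG,n\}}g(y_t)\le2nv_\cG,\qquad
\sum_{t\le n,\ t<\sigma_\cF}V_tf(x_t)\le2B_\cF v_\cF\le\frac s4.
\]

\medskip\noindent\textbf{Deadlock.}
If adapted bits $\xi_t$ have conditional means $p_t$, then for any random time $\sigma$ and any $A,A'>0$,
\begin{equation}\label{eq:comp}
P\Big(\sum_{t\le\sigma}\xi_t\ge A,\ \sum_{t\le\sigma}p_t\le A'\Big)\le A'/A.
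\end{equation}
This is Markov's inequality for $\sum_t\xi_t\mathbf 1\{p_1+\dots+p_t\le A'\}$. Applying it to $U_t$ gives
\[
P\big(E,\ \sigma_\cG\le\min\{\sigma_\cF,n\}\big)\le\frac{2nv_\cF}{B_\cG+1}\le\frac{144C_0^2\,ns}{\tau_\cF\tau_\cG}\le\frac1{16}.
\]
The same holds with the factors exchanged. So with probability at least $5/8$, the event $E$ holds and $\sigma_\cF,\sigma_\cG>n$. In that case $\sum_{t\le n}cV_tf(x_t)\le s/8$. Apply \eqref{eq:comp} to the clicks, revealing $V_t$ before $Z_tU_t$. This gives $P(T_s>n)\ge5/8-1/8=1/2$. Since $c\ge1/4$, we get $\E[cT_s]\ge(n+1)/8$, and \eqref{eq:time} completes the proof.
\end{proof}

\begin{lemma}\label{lem:convert}
There is an absolute constant $C_2$ with the following property. If $R_\cF(n_0)\le n_0/C_2$, then for all $s$,
\[
r_\cF(s)\le C_2(n_0+s)\qquad\text{and}\qquad r_\cF(s)\le C_2\big(R_\cF(s)+n_0\log(2+s/n_0)\big).
\]
\end{lemma}

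\begin{proof}
For $C_2\ge32$, some policy has regret at most $n_0/16$ in $n_0$ rounds. If $c\ge1/4$, the empirical distribution $p$ of its actions has $\E[1-p(f)]\le1/4$. So it is a probe that attains $1/2$. Lemma~\ref{lem:probe} gives the first claim, and also the second claim for $s\le n_0$. It further gives a policy $\pi_0$ with $c\,\E T_{n_0}\le An_0$, where $A=3C_0$.

Let $s>n_0$. Take a policy $\pi$ whose regret in $s$ rounds is at most $\rho=R_\cF(s)+n_0/C_2$. By subadditivity, $\rho\le3s/C_2$. Put $\beta=1/(128A)$ and $L=76/\beta$, and let $k$ be the least odd integer that is at least $4+2\log_2(s/n_0)$. A \emph{cycle} has two parts.
\begin{enumerate}
\item Run $\pi_0$ until $n_0$ clicks, $k$ times independently. Let $T$ be the median duration, and set $\lambda=T/(16An_0)$.
\item Run $\pi$ for $s$ rounds with gain $\lambda$, aborting if more than $L\lambda s$ real pulls are needed.
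\end{enumerate}
Let $Y=cT/n_0$, and call the cycle \emph{good} if $1/8\le Y\le8A$. In that case $\beta\le\lambda c\le1/2$. By Markov's inequality, a single run lasts fewer than $n_0/(8c)$ rounds with probability at most $1/8$, and more than $yn_0/c$ rounds with probability at most $A/y$. Hence $P(Y<1/8)\le2^{-k/2}$, and $P(Y>y)\le(4A/y)^{k/2}$ for $y\ge8A$. It follows that
\[
P(\text{good})\ge1/2,\qquad\E[Y;\text{not good}]\le17A\,2^{-k/2}\le17An_0/s.
\]

The first part of a cycle has expected regret at most $kAn_0$. The second has expected regret at most $19\rho$ in a good cycle, and regret at most $cL\lambda s=LsY/(16A)$ in any cycle. So a cycle costs at most $kAn_0+19\rho+2Ln_0$ in expectation.

Let $C_2\ge6/\beta$. In a good cycle, a complete run of $\pi$ would produce at least $\beta s-\rho\ge\beta s/2$ clicks in expectation. It is aborted with probability at most $19/L=\beta/4$. So the number of real clicks in a cycle, truncated at $s$, has mean at least $\beta s/8$. Repeat independent cycles until there are $s$ clicks. By Wald's identity, this takes at most $16/\beta$ cycles in expectation, and the regret is at most $16/\beta$ times the expected cost of a cycle.
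\end{proof}

\section{Proofs of the Corollaries and Proposition~\ref{prop:log}}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
The value of $C_\alpha$ may change from line to line. Lemma~\ref{lem:convert} with $n_0=\lceil C_2^{1/(1-\alpha)}Q\rceil$ gives $r_k(s)\le C_\alpha(Q+Q^{1-\alpha}s^\alpha)$. Also $r_k(s)\le Hs$. We split the sum in \eqref{eq:main} into three ranges of $s=2^j$.

For $s\le Q$ we have $\Phi_C(s)\le C_\alpha^m\,s\min\{H,Q/s\}^m$. Since $m\ge2$, these bounds decay geometrically on both sides of $s=Q/H$. Their sum is at most $4C_\alpha^mQH^{m-1}$.

For $s>Q$ we have $Cr_k(s)/s\le A(Q/s)^{1-\alpha}$, where $A\ge1$ depends only on $\alpha$. Let $s_1=Q(Am)^{1/(1-\alpha)}$. The range $Q<s\le s_1$ contributes at most $2s_1(1+A)^m\le C_\alpha^mQ$.

For $s>s_1$, the inequality $e^y-1\le2y$ on $[0,1]$ gives $\Phi_C(s)\le2AmQ^{1-\alpha}s^\alpha$. The sum of these terms is at most $C_\alpha mQ^{1-\alpha}n^\alpha$.
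\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tensor}]
We have $R_k(n)\le C\sqrt{Kn}$ \cite{moss} and $H_k\le1/\mu$. The upper bound follows from Corollary~\ref{cor:poly}.

For the first term of the lower bound, let $\eps=\min\{\sqrt{K/n},1/m\}/C_2$. Restrict each class to the shapes that equal $1$ on one action and $1-\eps$ elsewhere, and mark the restricted quantities with a prime. Take $c=1/2$ and a uniformly random best action. The usual argument by Pinsker's inequality \cite{auer} bounds its expected share of the pulls by $1/K+\eps\sqrt{n/(2K)}\le3/4$. Hence $r'_k(n)\ge R'_k(n)\ge\eps n/8$. Since $R'_\otimes(1)\le m\eps\le1/C_2$, Lemma~\ref{lem:sum} and Lemma~\ref{lem:convert} with $n_0=1$ give
\[
m\eps n/8\le r'_\otimes(n)\le C_2\big(R_\otimes(n)+\log(2+n)\big).
\]
Thus $R_\otimes(n)\ge\min\{n,m\sqrt{Kn}\}/C$ for all $n$ above an absolute constant.

Next consider the shapes that equal $1$ on one uniformly random action and $\mu$ elsewhere, with $c=1$. They show that $R_\otimes(1)\ge1/4$, which covers the remaining small $n$. Let $s=\lceil K\mu\rceil$, and consider one factor. Couple it with the process in which all actions have mean $\mu$. In $\lfloor K/4\rfloor$ rounds, that process pulls the special action with probability at most $1/4$, and collects $s$ clicks with probability at most $1/4$. So $s+r_k(s)\ge K/8$. By Lemma~\ref{lem:product} and $s\le2K\mu$,
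\[
s+r_\otimes(s)\ge s\,\gamma^{m-1}\Big(\frac K{8s}\Big)^m\ge(\gamma/16)^mK\mu^{1-m}.
\]
Since $s\le K$, \eqref{eq:cold} gives $\min\{n,(\gamma/16)^mK\mu^{1-m}\}\le C(R_\otimes(n)+K)$. By the first part, $K\le CR_\otimes(n)$ when $n\ge K$, and $n\le CR_\otimes(n)$ when $n<K$. The claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bilinear}]
We first show that a linear class in dimension $d$ satisfies
\begin{equation}\label{eq:lin}
r(s)\le Cd\sqrt s\log(2s)\qquad\text{for all }s\ge1.
\end{equation}
We may assume that $X$ spans $\mathbb R^d$. Phased elimination on a net of $X$ gives $R(n)\le Cd\sqrt{n\log(2n)}$ \cite[Chapter 22]{ls}. Lemma~\ref{lem:convert} with $n_0$ of order $d^2\log(2d)$ then proves \eqref{eq:lin} for $s\ge d^2$.

Let $s<d^2$. Choose $z_1,\dots,z_{2d}\in X$, with repetitions allowed, to maximize the determinant of $V=\sum_iz_iz_i^\top$. The numbers $z_i^\top V^{-1}z_i$ sum to $d$, so one of them is at most $1/2$. Replacing that $z_i$ by $x\in X$ multiplies the determinant by at least $(1+x^\top V^{-1}x)/2$. Hence $x^\top V^{-1}x\le1$. So $x=\sum_i\alpha_i(x)z_i$, where $\alpha_i(x)=z_i^\top V^{-1}x$ and $\|\alpha(x)\|_2\le1$.

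Consider the following probe. It pulls each $z_i$ exactly $\lceil128\sqrt s\rceil$ times and computes the average rewards $\hat y_i$. It finds $\hat x\in X$ that maximizes $\sum_i\alpha_i(x)\hat y_i$. It outputs the average of the point mass at $\hat x$ and the empirical distribution of the $z_i$.

If $\sum_if(z_i)\ge\sqrt s$, the output has value at least $\sqrt s/(4d)$. Otherwise $\E\sum_i(\hat y_i-cf(z_i))^2\le c/128$. For $c\ge1/4$, this sum of squares is at most $c^2/16$ with probability at least $1/2$. Then every estimate is within $c/4$ of $cf(x)$, so $f(\hat x)\ge1/2$, and the output has value at least $1/4$. In both cases the probe attains $\sqrt s/(4d)$. Lemma~\ref{lem:probe} gives $r(s)\le Cd\sqrt s$, which completes the proof of \eqref{eq:lin}.

By Theorem~\ref{thm:main} and \eqref{eq:lin},
\[
R_\otimes(n)\le C(d_1+d_2)\sqrt n\log(2n)+\min\{n,\ Cd_1d_2\log^3(2n)\}.
\]
Bounding the minimum by the geometric mean gives the claim.
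\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
An action is a string of $J$ digits whose $l$-th digit has $4^l$ possible values. Let $e(x,z)$ be the length of the longest common prefix of $x$ and $z$. The class consists of the shapes $f_z(x)=2^{e(x,z)-J}$.

\medskip\noindent\textbf{One factor.}
Let $s\le N$ and $i=\lfloor\log_4s\rfloor$. We build a probe that finds the first $i$ digits of $z$ in turn. Suppose that the first $l-1$ digits are known. For each candidate for digit $l$, fix an action with that prefix. Treat the event of a click in $2^{J-l}$ pulls of this action as one sample. Its mean is at most $c/2$ for a wrong candidate, and at least $1-e^{-c}\ge3c/4$ for the right one. For $c\in[1/4,1/2]$ the gap is at least $1/16$. Median elimination \cite{emm} therefore finds the digit with probability $1-\delta_l$ from $O(4^l\log(1/\delta_l))$ samples.

With $\delta_l=2^{l-i-2}$, the probe has budget $O(2^{J+i})$ and attains $2^{i-J}$. Lemma~\ref{lem:probe} gives $r_\cF(s)=O(\sqrt{Ns})$. Hence $\Phi_C(s)=O(N)$ for $s\le N$.

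\medskip\noindent\textbf{The product.}
Let $c=1$, and let $z,z'$ be independent and uniform. Write $e_t,e'_t$ for the two prefix lengths of the action in round $t$. Let a click occur when $\xi_t\le2^{e_t+e'_t-2J}$, where the $\xi_t$ are independent and uniform on $[0,1]$. Define the \emph{depth} $h$ as the largest value of $\max\{e_t,e'_t\}$ over the clicks so far, initially $0$. A round that increases the depth by $k\ge1$ is a \emph{discovery} of size $k$. In any other round, the feedback is
\[
\mathbf 1\big\{\xi_t\le2^{\min\{e_t,h\}+\min\{e'_t,h\}-2J}\big\},
\]
which depends on $z,z'$ only through their first $h$ digits.

Fix rounds $t_1<\dots<t_p$ and sizes $k_1,\dots,k_p$, and let $h_i=k_1+\dots+k_i$. Suppose that these are the first $p$ discoveries. Then the action in round $t_i$ equals a fixed function of the policy's randomness, the earlier $\xi_t$, and the first $h_{i-1}$ digits of $z$ and $z'$. This action must match $z$ or $z'$ in digits $h_{i-1}+1,\dots,h_i$, and we must have $\xi_{t_i}\le4^{h_i-J}$. Given the arguments of the function, this has probability at most
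\[
2\cdot4^{-(h_{i-1}+1)-\dots-h_i}\cdot4^{h_i-J}\le8\cdot4^{-k_i}/N.
\]
So the whole schedule has probability at most $\prod_i(8\cdot4^{-k_i}/N)$. Sum over all schedules in the first $n$ rounds, with weights $2^{h_p-J/2}$. The probability that the depth reaches $J/2$ by round $n$ is then at most
\[
2^{-J/2}\Big(1+\sum_{k\ge1}8\cdot2^{-k}/N\Big)^n\le2^{-J/2}e^{8n/N}.
\]
For $n=\lfloor JN/32\rfloor$ this tends to $0$ as $J\to\infty$. While the depth stays below $J/2$, every click has $\xi_t\le2^{-J}$. The expected number of such rounds is $n2^{-J}=o(N)$. Hence $P(T_N>n)\to1$, and \eqref{eq:time} gives $r_\otimes(N)=\Omega(JN)$.
\end{proof}

\end{document}
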